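# Provable Intractability of the Equivalence Problem for Cograph Pattern Languages over Finite Alphabets

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A cograph pattern is a cograph in which some vertices are variables, and its language consists of the graphs obtained by substituting cographs for them. We ask whether the language determines the pattern, as it does for Angluin's string patterns. Firstly, we show that it does if the pattern is linear, or if the alphabet has at least two letters and at least as many letters as the pattern has vertices. Secondly, for every $k\ge2$ we give two non-isomorphic patterns with $3k+10$ vertices that define the same language over every alphabet of at most $k$ letters. They have no constants and use each variable label at most twice. Finally, we show that over every fixed finite alphabet, even with one letter, deciding whether two patterns define the same language is $\Pi_2^p$-hard and belongs to neither NP nor coNP. The last statement needs no complexity assumption.

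**key words:** *cograph pattern, equivalence problem, associative-commutative terms, lower bound, computational learning theory*

## 1. Introduction

We consider the problem of comparing two graph patterns by the graphs they generate. Shoudai, Yoshimura, Suzuki, Uchida, and Miyahara [14] introduced cograph patterns as hypotheses for learning from graph data. They proved that membership is NP-complete. They also proved that, over an infinite alphabet, the languages of *linear* patterns, which repeat no variable label, are polynomial time inferable from positive data. Their proof of finite thickness uses the fact that isomorphic patterns define the same language. In this paper, we study the converse, which decides whether data can reveal the pattern that generated them.

Firstly, we prove the converse for large alphabets, and for linear patterns over every alphabet. Secondly, we refute it over every finite alphabet. The counterexamples need only two occurrences of each variable label, and they show that our bound on the alphabet size is optimal up to a constant factor. Thirdly, we reduce the problem of covering a pattern language by finitely many others to the equivalence of two single patterns. Finally, as our main result, we show that over every finite alphabet the equivalence problem is $\Pi_2^p$-hard and is in neither NP nor coNP. Thus no relation with polynomially checkable certificates can take the place of isomorphism. Over an infinite alphabet, the same problem is polynomially equivalent to graph isomorphism.

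For strings, Angluin [1] showed that two nonerasing patterns over at least two letters are equivalent only if they agree up to renaming. This holds although inclusion is undecidable [9]. Jansen et al. [8] recently showed that nonerasing equivalence stays in P when related variables need only receive permutations of the same word. They also survey the results for other relations. Our results show that nonerasing patterns on cographs behave very differently.

A cograph pattern is also a term over two associative-commutative (AC) operations. Basin [3] related equality of AC terms up to renaming to graph isomorphism. We know of no earlier study of when two such terms have the same ground instances. The covering problem is the negation of the AC complement problem. A decision procedure for that problem was announced in [10], but the problem list [17] records only special cases, such as [11], as solved. Hardness of covering or inclusion does not by itself give hardness of equivalence, as the string case shows.

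Some of our tools have precedents. Listing the possible errors of an encoded computation, with dummy targets for the errors that do not occur, follows Jiang et al. [9]. Our counterexamples resemble the constructions of pseudo-similar vertices [7]. The new ingredients are a gadget that turns a covering into an equivalence, and a way to force many dummies with a number of patterns that does not depend on the input.

Section 2 fixes notation. In Sect. 3, we state the problems and results and give the counterexamples. Section 4 treats linear patterns. Section 5 reduces covering to equivalence, and Sect. 6 proves the lower bounds. Section 7 lists the remaining questions.

## 2. Preliminaries

Let $\Sigma$ be a nonempty alphabet, fix $a\in\Sigma$, and let $\mathcal X$ be an infinite set of variable labels disjoint from $\Sigma$. We write $\oplus$ for disjoint union and $\otimes$ for join, which is disjoint union together with all edges between the two sides. Graphs are nonempty, and we identify graphs related by a label-preserving isomorphism. A one-vertex graph is denoted by its label.

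**Definition 1** (Cograph pattern [14]): A *pattern* is a graph built by $\oplus$ and $\otimes$ from single vertices labeled in $\Sigma\cup\mathcal X$. Vertices labeled in $\mathcal X$ are *variables*, and the others are *constants*. A pattern is *linear* if its variables have distinct labels. The set of patterns without variables is denoted by $\mathcal{CG}$. Patterns $g$ and $h$ are *isomorphic*, written $g\cong h$, if they are equal after a bijective renaming of variable labels.

**Definition 2** (Language [14]): A *substitution* $\theta$ assigns patterns to variable labels. The pattern $g\theta$ arises by replacing each variable labeled $x$ with a copy of $\theta(x)$, all of whose vertices inherit the adjacencies of that variable. The *language* $L(g)$ is the set of all $g\theta$ in $\mathcal{CG}$. We call its members *instances* of $g$ and say that $g$ *matches* them.

**Proposition 1** ([4], and Lemma 4 of [14]):

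1. Every pattern has a unique *cotree*. This is a rooted unordered tree whose leaves are the vertices. Each internal node has at least two children and carries $\oplus$ or $\otimes$, and the operations alternate along paths.
2. The cotree of $g\theta$ arises from that of $g$ by putting the cotree of $\theta(x)$ in place of each leaf labeled $x$. Its root is merged with the parent of that leaf if both carry the same operation.

Item 2 is stated in [14] for linear patterns. The general case follows by first giving all variables distinct labels.

Graph complementation exchanges $\oplus$ and $\otimes$ and commutes with substitution, so every statement below has a dual. An instance of $g$ has at least as many connected components as $g$. If $g$ is connected and is not a single variable, then all its instances are connected. The smallest instances of $g$ arise by replacing variables with letters, which gives the next proposition.

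**Proposition 2:** If $L(g)=L(h)$, then $g$ and $h$ have the same underlying unlabeled graph.

By Proposition 1, patterns are exactly terms modulo associativity and commutativity of $\oplus$ and $\otimes$. For two such terms, a finite complete set of unifiers is computable [6], [15]. Applying this after renaming the variables apart gives the following.

**Proposition 3:** Given patterns $p$ and $q$, one can compute a finite, possibly empty, list of patterns whose languages have union $L(p)\cap L(q)$.

## 3. Equivalence of Cograph Pattern Languages

In this section, we define our two problems and summarize the results.

**Equivalence Problem over $\Sigma$**
**Instance:** Patterns $g$ and $h$.
**Question:** Is $L(g)=L(h)$?

**Covering Problem over $\Sigma$**
**Instance:** Patterns $s,t_1,\dots,t_m$.
**Question:** Is $L(s)\subseteq L(t_1)\cup\dots\cup L(t_m)$?

**Theorem 1:** Let $g$ have $n$ vertices, and let $|\Sigma|\ge\max\{n,2\}$. If $L(g)=L(h)$, then $g\cong h$.

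*Proof.* Since $|\Sigma|\ge2$, the number of occurrences of a letter in $g$ is the least number of its occurrences in a member of $L(g)$. Hence $g$ and $h$ contain each letter equally often. By Proposition 2, $h$ has $n$ vertices.

Since $|\Sigma|\ge n$, there is an injection $\iota$ from the variable labels of $g$ to letters absent from $g$. Write $g\iota=h\sigma$. Counting vertices shows that $\sigma$ assigns single letters. Counting letters shows that it maps the variable labels of $h$ onto the image of $\iota$. So $h$ has at least as many variable labels as $g$. By symmetry the numbers are equal, and $\iota^{-1}\circ\sigma$ is the required renaming. □

Isomorphism of patterns reduces to isomorphism of colored graphs: for each variable label, add a vertex adjacent to its occurrences. Conversely, a graph $H$ without isolated vertices is determined by the isomorphism type of $\bigoplus_{uv\in E(H)}(x_u\otimes x_v)$. Hence, over an infinite alphabet, Equivalence Problem is polynomially equivalent to graph isomorphism (cf. [3]).

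**Theorem 2:** Over every alphabet, if $g$ is linear and $L(g)=L(h)$, then $g\cong h$.

We prove Theorem 2 in Sect. 4. Note that $h$ is not assumed to be linear. The next theorem shows the limits of Theorems 1 and 2.

**Theorem 3:** For every $k\ge2$, there are patterns $g\not\cong h$ with $3k+10$ vertices such that $L(g)=L(h)$ whenever $|\Sigma|\le k$. They have no constants, and each variable label occurs at most twice in each of them.

*Proof.* Let
$$
\begin{aligned}
A&=x_0\oplus x_1\oplus\dots\oplus x_k,\\
B&=y_1\oplus y_1\oplus y_2\oplus\dots\oplus y_k,\\
C&=(z\otimes z')\oplus z_1\oplus\dots\oplus z_k.
\end{aligned}
$$

*Claim 1.* If $|\Sigma|\le k$, then $L(A)=L(B)\cup L(C)$.

*Proof of Claim 1.* The language $L(A)$ consists of the cographs with at least $k+1$ components, so it contains $L(B)$ and $L(C)$. Let $G\in L(A)$. If a component of $G$ has two or more vertices, then it is a join, and $G\in L(C)$. Otherwise two of the isolated vertices have the same letter, and $G\in L(B)$. (*End of Proof of Claim 1*)

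With new variable labels $e_1,e_2,e_3$, put
$$R(p,q,r)=\bigl(e_1\otimes(e_2\oplus p)\bigr)\oplus\bigl(e_2\otimes(e_3\oplus q)\bigr)\oplus\bigl(e_3\otimes(e_1\oplus r)\bigr).$$
Let $g=R(A,B,C)$ and $h=R(A,C,B)$.

Every instance of $g$ is an instance of some $R(\alpha,\beta,\gamma)$ with $\alpha\in L(A)$, $\beta\in L(B)$, and $\gamma\in L(C)$. Renaming the $e_i$ cyclically gives
$$R(\alpha,\beta,\gamma)\cong R(\beta,\gamma,\alpha)\cong R(\gamma,\alpha,\beta).$$
By Claim 1, $\beta,\gamma\in L(A)$, and $\alpha$ lies in $L(B)$ or $L(C)$. In the first case $R(\beta,\gamma,\alpha)$ arises from $h$ by substitution, and in the second case $R(\gamma,\alpha,\beta)$ does. Thus $L(g)\subseteq L(h)$. Exchanging $B$ and $C$ gives the reverse inclusion.

In each of $g$ and $h$, exactly one component repeats a label within itself, namely the one containing $B$. Exactly one component has a triangle, namely the one containing $C$, and it has a unique vertex adjacent to all its other vertices. The label of this vertex occurs in the component containing $B$ in $g$, but not in $h$. Hence $g\not\cong h$. □

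In Sect. 5, we generalize this construction and prove the following.

**Theorem 4:** Over every finite alphabet, Covering Problem is computably many-one reducible to Equivalence Problem.

Conversely, an equivalence is a pair of coverings with $m=1$. The reduction of Theorem 4 does not run in polynomial time. In Sect. 6, we find hard coverings on which it is efficient, and obtain the main result.

**Theorem 5:** Over every fixed finite alphabet, Equivalence Problem is $\Pi_2^p$-hard, and it belongs to neither NP nor coNP. In particular, it is not solvable in polynomial time.

## 4. Equivalence Problem for Linear Cograph Patterns

We first show that linearity can be read off from the language.

**Lemma 1:** If $g$ is linear and $L(g)=L(h)$, then $h$ is linear.

*Proof.* Both patterns have the same number $n$ of vertices, and we may assume $n\ge2$. Their cotrees have height at most $n-1$. The *depth* of a vertex is its depth in the cotree. Let $\lambda_d(G)$ be the number of vertices of depth $d$ in $G$. Call $G\in L(g)$ *extremal* if $(\lambda_1(G),\dots,\lambda_n(G))$ is lexicographically least in $L(g)$.

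*Claim 2.* If $p\in\{g,h\}$ and $p\theta$ is extremal, then every substituted vertex of $p\theta$ has depth greater than $n$.

*Proof of Claim 2.* Suppose that the least depth of a substituted vertex is $d\le n$. Then $d\ge1$. Let this vertex be a copy of the vertex $u$ of $\theta(x)$. Let $\circ$ be the operation different from the one used at depth $d-1$, and replace $u$ in $\theta(x)$ by $a\circ a$.

In $p\theta$, each copy of $u$ at depth $d$ becomes an internal node with two leaves at depth $d+1$. Each copy at a depth $d'>d$ gives two leaves at depth $d'$ or $d'+1$. All other leaves keep their depth. So $\lambda_1,\dots,\lambda_{d-1}$ are unchanged and $\lambda_d$ decreases, a contradiction. (*End of Proof of Claim 2*)

Take an extremal $g\theta$, and let $u_1,u_2,\dots$ be its substituted vertices. Replace $u_i$ by the union or the join of $i+1$ copies of $a$, choosing the operation different from that of its parent. Since $g$ is linear, the resulting graph $G$ lies in $L(g)$. By Claim 2, it is extremal. Its leaves of depth greater than $n$ are exactly the new ones. Hence distinct parents of such leaves have different numbers of children.

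Write $G=h\sigma$, and suppose that a label $y$ occurs at least twice in $h$. Let $u$ be a vertex of $\sigma(y)$. By Claim 2, its copies have depth greater than $n$ in $G$, so $u$ has depth at least 2 in the cotree of $\sigma(y)$. Its parent there is not the root, and is therefore reproduced unchanged in each copy of $\sigma(y)$. This gives two distinct parents of leaves of depth greater than $n$ with equally many children, a contradiction. □

The next lemma is a set version of the uniqueness of Minkowski sums of coordinate simplices (cf. [2]).

**Lemma 2:** Let $X_1,\dots,X_r$ be nonempty sets. The family of all multisets $\{G_1,\dots,G_r\}$ with $G_i\in X_i$ determines $X_1,\dots,X_r$ up to order.

*Proof.* For any set $Z$, the least number of elements of $Z$ in a multiset of the family is $|\{i: X_i\subseteq Z\}|$. Suppose that $Y_1,\dots,Y_r$ give the same family but are not a reordering of the $X_i$. Among the sets occurring with different multiplicities in the two lists, choose an inclusion-minimal $Z$. Then $|\{i:X_i\subseteq Z\}|\ne|\{i:Y_i\subseteq Z\}|$, a contradiction. □

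**Lemma 3:** If $g$ and $h$ are linear and $L(g)=L(h)$, then $g\cong h$.

*Proof.* We use induction on the number of vertices. The case of one vertex is clear. Otherwise, by Proposition 2 and duality, we may assume that $g$ and $h$ have components $g_1,\dots,g_r$ and $h_1,\dots,h_r$ with $r\ge2$.

Let $X_i$ and $Y_i$ be the sets of connected members of $L(g_i)$ and $L(h_i)$. By linearity, the members of $L(g)$ with exactly $r$ components are the graphs $G_1\oplus\dots\oplus G_r$ with $G_i\in X_i$. The same holds for $h$. By Lemma 2, we may assume $X_i=Y_i$ for all $i$.

The set $X_i$ contains both a one-vertex graph and a larger graph exactly when $g_i$ is a single variable. So either $g_i$ and $h_i$ are both single variables, or $L(g_i)=X_i=Y_i=L(h_i)$ and the induction hypothesis applies. In both cases $g_i\cong h_i$. By linearity, these renamings combine into one. □

Theorem 2 follows from Lemmas 1 and 3.

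## 5. Reduction from Covering to Equivalence

From now on, $\Sigma$ is finite. Let $K_i$ be the join of $i$ copies of $a$. For $r\ge2$, define the *tuple*
$$\langle p_1,\dots,p_r\rangle=a\otimes\bigoplus_{i=1}^r\bigl(K_i\otimes(a\oplus p_i)\bigr).$$
Tuples are connected, and their formation commutes with substitution.

A tuple determines its entries. Delete its unique vertex adjacent to all others. The $i$-th summand is then the component whose cotree root has $i+1$ children. The only non-leaf child represents $a\oplus p_i$, and deleting an isolated $a$ leaves $p_i$.

**Lemma 4:** Let $m\ge1$ and $L(t_i)\subseteq L(s)$ for $1\le i\le m$. One can construct patterns $g$ and $h$ such that
$$L(g)=L(h)\iff L(s)=L(t_1)\cup\dots\cup L(t_m).$$
For fixed $m$ and $\Sigma$, the construction takes time $O(n^{c})$ on inputs of size $n$, where $c$ is an absolute constant.

*Proof.* Let $Q$ consist of the letters other than $a$ and the two patterns $y\oplus y'$ and $y\otimes y'$. Their languages partition $\mathcal{CG}\setminus\{a\}$. Taking $y,y',z_1,\dots,z_m$ to be new labels, define the $(m+1)$-tuples
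$$
\begin{aligned}
P&=\langle s,z_1,\dots,z_m\rangle,\\
P_{i,q}&=\langle s,z_1,\dots,z_{i-1},q,z_{i+1},\dots,z_m\rangle&&(1\le i\le m,\ q\in Q),\\
P_i&=\langle t_i,a,\dots,a,z_i,a,\dots,a\rangle&&(1\le i\le m),
\end{aligned}
$$
where $z_i$ has the same position in $P_i$ as in $P$. List these patterns as $p_1,\dots,p_r$ with $p_1=P$, and rename them so that no two share a variable label. Then $r=1+m(|\Sigma|+2)$, and $L(p_j)\subseteq L(p_1)$ for all $j$.

For a sequence $v=(v_1,\dots,v_r)$, put
$$\mathrm{Even}(v)=\bigoplus_{\pi\text{ even}}\langle v_{\pi(1)},\dots,v_{\pi(r)}\rangle,\qquad \mathrm{Odd}(v)=\bigoplus_{\pi\text{ odd}}\langle v_{\pi(1)},\dots,v_{\pi(r)}\rangle,$$
where $\pi$ ranges over the permutations of $\{1,\dots,r\}$. Let $g=\mathrm{Even}(p_1,\dots,p_r)$ and $h=\mathrm{Odd}(p_1,\dots,p_r)$. For fixed $r$, these consist of a constant number of copies of the input patterns and a constant number of further vertices. This gives the time bound.

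Call $v$ *admissible* if $v_j\in L(p_j)$ for all $j$. Then $L(g)$ and $L(h)$ consist of the graphs $\mathrm{Even}(v)$ and $\mathrm{Odd}(v)$, respectively, for admissible $v$.

Suppose that the $L(t_i)$ cover $L(s)$. Then $L(p_2),\dots,L(p_r)$ cover $L(p_1)$. Indeed, an instance $\langle G,F_1,\dots,F_m\rangle$ of $P$ is matched by some $P_{i,q}$ if some $F_i\ne a$, and by some $P_i$ otherwise. Given an admissible $v$, choose $j\ge2$ with $v_1\in L(p_j)$, and exchange $v_1$ and $v_j$. The resulting sequence $w$ is admissible, because $L(p_j)\subseteq L(p_1)$. Moreover $\mathrm{Even}(v)=\mathrm{Odd}(w)$ and $\mathrm{Odd}(v)=\mathrm{Even}(w)$. Hence $L(g)=L(h)$.

Conversely, let $G_0\in L(s)$ lie in no $L(t_i)$. Choose $G_i\in L(t_i)$ and $F_q\in L(q)$. Form an admissible $v$ from the following values, where $F_q$ and $a\oplus a$ stand in the position of $z_i$.

1. For $P$, take $\langle G_0,a,\dots,a\rangle$. Only $P$ matches it.
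2. For $P_{i,q}$, take $\langle G_0,a,\dots,F_q,\dots,a\rangle$. Only $P$ and $P_{i,q}$ match it.
3. For $P_i$, take $\langle G_i,a,\dots,a\oplus a,\dots,a\rangle$. No $P_j$ with $j\ne i$ matches it.

Considering these values in order, we see that the identity is the only permutation that rearranges $v$ into an admissible sequence. Suppose that $\mathrm{Even}(v)=\mathrm{Odd}(w)$ with $w$ admissible. The component $\langle v_1,\dots,v_r\rangle$ then equals $\langle w_{\pi(1)},\dots,w_{\pi(r)}\rangle$ for an odd $\pi$. So $w$ is an odd rearrangement of $v$, which is impossible. Thus $\mathrm{Even}(v)\in L(g)\setminus L(h)$. □

For an arbitrary instance of Covering Problem, use Proposition 3 to replace each $t_i$ by patterns whose languages have union $L(s)\cap L(t_i)$. If no pattern remains, output the inequivalent pair $a$, $x$. Otherwise apply Lemma 4. This proves Theorem 4.

## 6. Lower Bounds for the Equivalence Problem

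The construction of Lemma 4 grows factorially with $m$. We therefore need hard coverings in which $m$ does not depend on the input.

### 6.1 Formats and Survivors

Let $\mathcal U$ be the family of finite unions of pattern languages, including $\emptyset$. We extend $\oplus$, $\otimes$, and tuples elementwise to sets of graphs. The family $\mathcal U$ is closed under union, under $\oplus$ and $\otimes$ (rename variables apart), and under intersection (Proposition 3). Since $\Sigma$ is finite, the set $\mathit{Con}=\Sigma\cup L(y\otimes z)$ of connected cographs belongs to $\mathcal U$.

**Definition 3** (Format): A set $X\subseteq\mathcal{CG}$ is a *format* if $\mathcal{CG}\setminus X\in\mathcal U$. It is a *connected format* if also $X\subseteq\mathit{Con}$.

**Lemma 5:** The following statements and their duals hold.

1. The set $\{c\}$ is a format for each $c\in\Sigma$, and a finite union of formats is a format.
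2. If $X_1,\dots,X_r$ are connected formats, then $X_1\oplus\dots\oplus X_r$ is a format.
3. If $X$ is a connected format, then the set $X^\oplus$ of disconnected cographs with all components in $X$ is a format.

*Proof.* (1) The complement of $\{c\}$ consists of the other letters, $L(y\oplus z)$, and $L(y\otimes z)$. For unions, use the closure of $\mathcal U$ under intersection.

(2) The graphs with fewer than $r$ components form a finite union of sets $\mathit{Con}\oplus\dots\oplus\mathit{Con}$. Those with more form $L(x_0\oplus\dots\oplus x_r)$. A graph with components $G_1,\dots,G_r$ lies outside $X_1\oplus\dots\oplus X_r$ exactly when
$$\bigwedge_\pi\bigvee_i\ G_i\notin X_{\pi(i)},$$
where $\pi$ ranges over all permutations. In disjunctive normal form, this condition describes a finite union of sets $Y_1\oplus\dots\oplus Y_r$. Each $Y_i$ is the intersection of $\mathit{Con}$ with some of the sets $\mathcal{CG}\setminus X_j$. All these sets belong to $\mathcal U$.

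(3) The complement is $\mathit{Con}\cup\bigl((\mathit{Con}\setminus X)\oplus\mathcal{CG}\bigr)$. □

For a disconnected pattern $p$, define the *bag* $[p]=a\otimes p$. It determines $p$, and we call the components of $p$ its *entries*. Put $\mathrm{Bag}(X)=\{a\}\otimes X^\oplus$. By Lemma 5 and its dual, every singleton is a format, and connected formats are closed under tuples and under $\mathrm{Bag}$.

Let $a^j$ be the disjoint union of $j$ copies of $a$. An integer $i\ge1$ is represented by the *numeral* $\underline i=[a^{i+1}]$. The numerals form the connected format $\mathit{Num}=\mathrm{Bag}(\{a\})$. For $c\ge0$, put
$$S_c(y)=[a^{c+1}\oplus y].$$
This pattern matches $\underline i$ exactly when $i>c$, and then $y$ receives $a^{i-c}$. Below, every occurrence of $*$ is a variable whose label is used nowhere else.

For $N\ge3$, let $s_N=x_1\oplus\dots\oplus x_N$. We will build lists of patterns with at least $N$ components, so their languages lie in $L(s_N)$. A *survivor* of a list is a member of $L(s_N)$ matched by no pattern in the list. Lemma 4 turns $s_N$ and the list into two patterns that are equivalent exactly when there is no survivor.

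Let $p$ and $q$ have only connected instances. We use three ways of extending a list.

- To *forbid $p$* is to add $p\oplus *\oplus\dots\oplus *$ with $N-1$ stars. This excludes exactly the members of $L(s_N)$ with a component in $L(p)$.
- To *forbid the pair $p,q$* is to add $p\oplus q\oplus *\oplus\dots\oplus *$ with $N-2$ stars. This excludes exactly the members having two components that are matched by $p$ and $q$ under one substitution.
- To *impose* a connected format $X$ is to write $\mathit{Con}\setminus X$ as a finite union of pattern languages and forbid each of these patterns. This excludes exactly the members with a component outside $X$. The patterns being forbidden depend only on $X$ and $\Sigma$, not on $N$.

### 6.2 Hardness for the Second Level of the Polynomial Hierarchy

**Lemma 6:** Equivalence Problem over $\Sigma$ is $\Pi_2^p$-hard.

*Proof.* Deciding whether $\forall y_1\dots y_N\,\exists z_1\dots z_M\ \varphi$ is true, where each clause of the CNF $\varphi$ has three literals, is $\Pi_2^p$-complete [16], [18]. By padding, we may assume that $N\ge3$ and that $\varphi$ has exactly $N$ clauses.

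We use $\underline1$ and $\underline2$ as truth values. Let $T$ be the bag whose entries are the tuples $\langle \varepsilon_1,u_1,\varepsilon_2,u_2,\varepsilon_3,u_3\rangle$ of truth values with $\varepsilon_j=u_j$ for some $j$.

Impose the format $\langle\mathit{Num},\{\underline1,\underline2\},\{T\}\rangle$. Forbid $\langle S_N(*),*,*\rangle$ and the pair $\langle x,*,*\rangle,\langle x,*,*\rangle$. A survivor has at least $N$ components, with distinct first entries among $\underline1,\dots,\underline N$. So the survivors are exactly the graphs
$$G_\beta=\bigoplus_{i=1}^N\langle\underline i,\beta_i,T\rangle,\qquad\beta\in\{\underline1,\underline2\}^N.$$

For the $i$-th clause, let $c_i=\langle\varepsilon_1,u_1,\varepsilon_2,u_2,\varepsilon_3,u_3\rangle$. Here $u_j$ is the variable of its $j$-th literal, used as a variable label, and $\varepsilon_j$ is the value that makes the literal true. Add the pattern
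$$\bigoplus_{i=1}^N\langle\underline i,\ y_i,\ [c_i\oplus *]\rangle.$$
A substitution turns this pattern into $G_\beta$ exactly when it sends each $y_i$ to $\beta_i$, each $c_i$ to an entry of $T$, and each star to the remaining entries. Such a substitution exists exactly when $\beta$ extends to a satisfying assignment of $\varphi$.

Thus there is no survivor exactly when the formula is true. The length of the list depends only on $\Sigma$, so Lemma 4 gives a polynomial time reduction. □

### 6.3 An Unconditional Lower Bound

A *tally language* is a subset of $\{1\}^*$. We use the following consequence of the nondeterministic time hierarchy.

**Theorem 6** ([13], [19]): For every $c$, some tally language in NP is not accepted in nondeterministic time $O(n^c)$.

We also use the standard encoding of computations by tilings [5], [12]. For a tally language $U\in\mathrm{NP}$, there are an integer $d\ge2$ and a finite tile system with the following property. For all $b\ge3$, we have $1^b\in U$ exactly when the $b^d\times b^d$ square has a valid tiling. The system specifies the allowed horizontal pairs, the allowed vertical pairs, and the tiles allowed in each of six *regions*:

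- the first cell of the first row, cells $2,\dots,b$ of that row, and the rest of that row;
- the first column, the last column, and the last row.

To obtain the system, take a one-tape machine for $U$ that never moves left of its input, runs for fewer than $b^d$ steps, and then idles. A tile records a tape cell before and after one step, together with the state and direction of any head movement across its two borders. The regions enforce the initial configuration, the absence of movement across the outer borders, and acceptance.

The point of the next lemma is that the exponent does not depend on $U$.

**Lemma 7:** There is an absolute constant $c_0$ with the following property. For every tally language $U\in\mathrm{NP}$, one can compute from $1^b$ $(b\ge3)$, in time $O(b^{c_0})$, patterns $g_b$ and $h_b$ such that $1^b\in U$ if and only if $L(g_b)\ne L(h_b)$.

*Proof.* Fix $d$ and a tile system for $U$, and represent the tiles by numerals. Put $\ell=2d$ and $N=\ell(b-2)+1$.

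*Trees.* Let $Y_0$ be the set of tiles, and let $Y_{j+1}=\mathrm{Bag}(\langle\mathit{Num},Y_j\rangle)$. These are connected formats. We view $W\in Y_\ell$ as a tree whose leaves all have depth $\ell$ and carry tiles. Its edges carry positive integers, and each internal node has at least two children.

Define $\mathrm{Path}(\,;q)=q$ and
$$\mathrm{Path}(\alpha_1,\dots,\alpha_j;q)=\bigl[\langle\alpha_1,\mathrm{Path}(\alpha_2,\dots,\alpha_j;q)\rangle\oplus *\bigr].$$
For $j\le\ell$, this pattern matches $W$ exactly when there is a path of length $j$ from the root whose edge labels and final subtree are matched by $\alpha_1,\dots,\alpha_j,q$ under one substitution. We write $*^j$ for a sequence of $j$ stars.

*Dummies.* For $0\le j<\ell$ and $c\ge2$, let
$$n_{j,c}=\mathrm{Path}\bigl(*^j;[\underbrace{\langle *,*\rangle\oplus\dots\oplus\langle *,*\rangle}_{c}]\bigr).$$
It matches $W$ exactly when some node of depth $j$ has exactly $c$ children. We want to exclude this for all $c<b$, but cannot afford a separate pattern for each $c$.

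Let $D_{j,c}$ arise from $n_{j,c}$ by replacing every variable with $a$. The sets $\mathcal D_j=\{D_{j,c}:c\ge2\}$ are connected formats by Lemma 5, because $\mathcal D_0=\mathrm{Bag}(\{\langle a,a\rangle\})$ and $D_{j+1,c}=[\langle a,D_{j,c}\rangle\oplus a]$. The *dummies* are the $N-1$ distinct graphs
$$\langle\underline{j+2},D_{j,c}\rangle\qquad(0\le j<\ell,\ 2\le c<b).$$
We build the list in five steps.

**Step 1.** Impose the connected format
$$\langle\{\underline1\},Y_\ell\rangle\cup\bigcup_{j<\ell}\langle\{\underline{j+2}\},\mathcal D_j\rangle,$$
which does not depend on $b$. For each $j<\ell$, forbid
$$\Bigl\langle\underline{j+2},\ \mathrm{Path}\bigl(*^j;[\underbrace{\langle *,*\rangle\oplus\dots\oplus\langle *,*\rangle}_{b-1}\oplus *]\bigr)\Bigr\rangle.$$
This pattern matches $\langle\underline{j+2},D_{j,c}\rangle$ exactly when $c\ge b$. Also forbid the pair $\langle y,z\rangle,\langle y,z\rangle$ and the pair $\langle\underline1,*\rangle,\langle\underline1,*\rangle$.

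A survivor now has at least $N$ components, they are pairwise different, and all but at most one are dummies. Since there are only $N-1$ dummies, all of them must be present. So the survivors are exactly the graphs $G_W$ $(W\in Y_\ell)$ consisting of all dummies and the component $\langle\underline1,W\rangle$.

**Step 2.** For each $j<\ell$, add the following pattern with $N$ components:
$$f_j=\bigoplus_{c=2}^{b-1}\langle *,n_{j,c}\rangle\ \oplus\ \bigoplus_{i=1}^{N-b+2}\langle S_1(*),*\rangle.$$

*Claim 3.* The pattern $f_j$ matches $G_W$ if and only if some node of depth $j$ in $W$ has fewer than $b$ children.

*Proof of Claim 3.* All instances of the summands are connected, so a match pairs the summands with the $N$ components. The component $\langle\underline1,W\rangle$ is not matched by $\langle S_1(*),*\rangle$. Hence, if $f_j$ matches $G_W$, some $n_{j,c}$ with $c<b$ matches $W$.

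Conversely, suppose that $n_{j,c}$ matches $W$ with $c<b$. Assign $\langle\underline1,W\rangle$ to the summand $\langle *,n_{j,c}\rangle$. For each $c'\ne c$, assign the dummy $\langle\underline{j+2},D_{j,c'}\rangle$ to $\langle *,n_{j,c'}\rangle$. The remaining $N-b+2$ components are dummies, and $\langle S_1(*),*\rangle$ matches each of them. Since $f_j$ is linear, these matches combine. (*End of Proof of Claim 3*)

The survivors are now those $G_W$ in which every internal node of $W$ has at least $b\ge3$ children. Below, to *exclude* $q$ means to forbid $\langle\underline1,q\rangle$.

**Step 3.** For each $j<\ell$, exclude
$$\mathrm{Path}(*^j,S_b(*);*)\quad\text{and}\quad\mathrm{Path}\bigl(*^j;[\langle y,*\rangle\oplus\langle y,*\rangle\oplus *]\bigr).$$
The first detects an edge label greater than $b$. The second detects two sibling edges with the same label; its last star can be filled because every internal node has at least three children.

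Thus $G_W$ survives exactly when every internal node of $W$ has $b$ outgoing edges, labeled $1,\dots,b$. Such a tree is a map from addresses in $\{1,\dots,b\}^{2d}$ to tiles. Read the first $d$ digits as a row and the last $d$ as a column, both in lexicographic order. The survivors now correspond to all assignments of tiles to the $b^d\times b^d$ square.

**Step 4.** Each region is a union of at most $d$ sets of addresses, each described by a sequence $\alpha_1,\dots,\alpha_\ell$ with entries among $\underline1$, $\underline b$, $S_1(*)$, and $*$. For example, a cell lies in the first row beyond column $b$ exactly when all its row digits are 1 and one of its first $d-1$ column digits exceeds 1. For each such sequence and each tile $\delta$ not allowed in the region, exclude $\mathrm{Path}(\alpha_1,\dots,\alpha_\ell;\delta)$.

**Step 5.** Passing to the next row or column increases one digit, say the $i$-th, by one. It changes the later digits in the same half of the address from $b$ to 1, and keeps all other digits.

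For each $i\in\{1,\dots,\ell\}$, define $\alpha=(\alpha_{i+1},\dots,\alpha_\ell)$ and $\alpha'=(\alpha'_{i+1},\dots,\alpha'_\ell)$ accordingly. If $t$ is in the same half as $i$, let $\alpha_t=\underline b$ and $\alpha'_t=\underline1$. Otherwise let $\alpha_t=\alpha'_t=y_t$. Exclude
$$\mathrm{Path}\Bigl(*^{i-1};\bigl[\langle S_0(y),\mathrm{Path}(\alpha;\delta)\rangle\oplus\langle S_1(y),\mathrm{Path}(\alpha';\delta')\rangle\oplus *\bigr]\Bigr)$$
for every disallowed vertical pair $(\delta,\delta')$ if $i\le d$, and for every disallowed horizontal pair if $i>d$. Under one substitution, $S_0(y)$ and $S_1(y)$ match exactly the pairs of consecutive numerals. So these patterns detect exactly the disallowed pairs of neighboring tiles.

The final list has a survivor exactly when a valid tiling exists, that is, when $1^b\in U$. The number of patterns depends on $U$ and $\Sigma$, but not on $b$. Each pattern has $O(b^2)$ vertices, the largest being the $f_j$. The language $U$ affects only the constant factors in their sizes and in the time needed to write them down. Lemma 4 now yields $g_b$ and $h_b$ in time $O(b^{c_0})$ for an absolute constant $c_0$. □

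**Lemma 8:** Equivalence Problem over $\Sigma$ belongs to neither NP nor coNP.

*Proof.* Suppose that inequivalence is accepted in nondeterministic time $O(n^e)$, where $e\ge1$. By Lemma 7, every tally language in NP is then accepted in nondeterministic time $O(n^{c_0e})$. This contradicts Theorem 6.

Suppose instead that equivalence is accepted in nondeterministic time $O(n^e)$. By Lemma 7, for every tally language $U\in\mathrm{NP}$, the language $U'=\{1\}^*\setminus U$ is accepted in nondeterministic time $O(n^{c_0e})$. In particular, $U'$ is a tally language in NP. Applying the same statement to $U'$ shows that $U$ is accepted in nondeterministic time $O(n^{c_0e})$. This again contradicts Theorem 6. □

Theorem 5 follows from Lemmas 6 and 8.

## 7. Conclusion and Future Work

We have shown that a linear cograph pattern is determined by its language over every alphabet. For arbitrary patterns with at most $n$ vertices, $\Theta(n)$ letters are necessary and sufficient for this property. Over a fixed finite alphabet, even complete positive and negative data may fail to identify a pattern up to isomorphism. Moreover, no polynomial time normal form maps exactly the equivalent patterns to isomorphic ones, since this would put Equivalence Problem in NP.

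We have not proved an upper bound over finite alphabets. By Theorem 4, any decision procedure for equivalence also decides the AC complement problem for this signature. The factorial cost in Lemma 4 leaves open whether the two problems have the same complexity. It would also be interesting to know whether Theorem 5 holds when every variable label occurs at most twice, as in Theorem 3.
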